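# How Wide Can the Range Constraint Be? A Sharp Threshold for Adaptive Optimization of Scaled Binary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

BAMSProd trains binary models by combining the running maximum of AMSGrad with a range constraint $[c_l,c_u]$ on the second moment. In full precision the maximum alone suffices, so we ask whether the constraint is needed and how wide it may be. We answer this exactly for least squares with a planted binary solution and the standard mean-absolute-value scaling factors. The method has vanishing average regret on all such problems of condition number below $\kappa$ if and only if
$$\frac{c_u}{c_l}\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^4 .$$
Within this range, from every initial point and with minibatch gradients, the signs are eventually all correct and the total regret is finite. Beyond it, and in particular for plain AMSGrad, the regret can be linear on a single deterministic, strongly convex loss. The cause is the interaction between coordinate-wise step sizes and shared scaling factors. We prove that aligning the two, in either of two ways, removes the threshold.

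## 1. Introduction

Binary neural networks (BNNs) keep one sign per weight and one real scaling factor per group of weights [1, 2]. During training, both are computed from latent real weights. The straight-through estimator (STE) [3] evaluates the gradient at the binary weights and applies it to the latent ones, usually through an adaptive optimizer.

Liu et al. [4] argue that the scaling factors affect the convergence of such optimizers. Their method, BAMSProd, takes the running maximum of the second moment, as AMSGrad does [5], and projects it onto a range that shrinks to a point. Their non-convergence examples concern Adam, which the maximum already repairs in full precision. The examples therefore do not tell us whether the range constraint is needed. This matters because a range that shrinks to a point eventually removes all adaptivity.

In this paper we determine how much adaptivity a scaled binary model tolerates. We assume that a binary model fits the data exactly, so that a failure cannot be blamed on the quantization error of the solution. The contributions are as follows.

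- We show that AMSGrad can have linear regret on a fixed least-squares loss whose condition number is arbitrarily close to one. Full-precision AMSGrad and binary SGD both solve the same problem.
- We give a condition on the limiting step sizes under which STE training makes finitely many sign errors and has finite regret. It allows any positive definite Hessian, momentum, minibatches and any initial point.
- We show that these results meet, which gives the exact admissible width of the range constraint.
- We prove that the restriction disappears if the second moment is shared within each group, or if the scaling factor is weighted by the square root of the second moment.

## 2. Background

Reddi et al. [5] showed that Adam can fail on a periodic sequence of convex losses and introduced AMSGrad. Luo et al. [6] added shrinking bounds on the step sizes. Zhang et al. [7] showed that, on a fixed problem, a large $\beta_2$ brings Adam to a neighbourhood of the critical points. The failures in this line of work come from fluctuations of the second moment. In our example the second moment used in the update is constant.

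For quantized weights, the general convex guarantees contain an error floor or an accumulated quantization error [4, 8, 9]. STE training is a form of dual averaging, and it can oscillate when the minimizer is not quantized [10, 11]. Long et al. [12] prove that the optimum is visited infinitely often, for a scale-invariant Gaussian population loss with a nearly quantized teacher. Jeong et al. [13] prove recovery of a planted binary network from finitely many Gaussian samples, with a fixed scale. Eamaz [14] obtains a sharp average-loss bound for one layer on a fixed grid, and exact fitting with rounded activations and real weights. The results in [12–14] concern non-adaptive steps. We know of no earlier sharp criterion for adaptive steps with scales recomputed from the latent weights.

Several of our tools are classical. The inequality behind the threshold is Strang's criterion for $DH+HD$ to be positive definite [15]. What we add is that it decides the global behaviour of this discontinuous iteration, in both directions. We also use the potential of dual averaging [11], the differential inclusion method [16], the usual change of variables for momentum [17], and a linear test function of the kind used for reflected processes [18].

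## 3. The Convergence Analysis

**Notation.** Norms are Euclidean unless marked. Squares, roots, maxima and clipping of vectors act element-wise. We write $\mathbf 1_G$ for the indicator vector of $G$, and $\operatorname{cond}(H)$ for the ratio of the extreme eigenvalues of a positive definite $H$.

**Preliminaries.** The coordinates $1,\dots,d$ are partitioned into groups $G_k$ of sizes $d_k$. We use the quantizer of [2], which minimizes the Euclidean quantization error:
$$Q(w)_i=\alpha_k(w)\operatorname{sign}(w_i),\qquad \alpha_k(w)=\frac1{d_k}\sum_{j\in G_k}|w_j|\qquad(i\in G_k).\tag{1}$$
Either sign may be used at zero. As in [19], the backward pass treats $Q$ as the identity.

Fix $\eta>0$ and $\beta_1,\beta_2\in[0,1)$. Put $\eta_t=\eta/\sqrt t$, $q_t=Q(w_t)$ and $g_t=\nabla f_t(q_t)$. The iteration is
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad w_{t+1}=\Pi_{\mathcal F}(w_t-\eta_tD_tm_t).\tag{2}$$
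Here $\Pi_{\mathcal F}$ is the projection onto a box, and $D_t$ is a positive diagonal matrix determined by the history up to step $t$. For BAMSProd,
$$v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad \hat v_t=\max(\hat v_{t-1},v_t),$$
$$\tilde v_t=\operatorname{clip}\big(\hat v_t,c_l(t),c_u(t)\big),\qquad D_t=\operatorname{Diag}(\tilde v_t)^{-1/2}.$$
All moments start at zero. If $\tilde v_{t,i}=0$, then $m_{t,i}=0$, and we set that entry of $D_t$ to one.

The bounds satisfy $0\le c_l(t)\uparrow c_l<\infty$ and $c_u(t)\downarrow c_u>0$, with $c_l\le c_u$. We call $\rho=c_u/c_l\in[1,\infty]$ the *width*. Liu et al. prescribe $\rho=1$. Plain AMSGrad has $c_l=0$ and $c_u=\infty$.

**Problem Setup.** A *planted problem* consists of a partition, a vector $u=Q(u)$ with scales $\alpha_k^*=\alpha_k(u)>0$, and losses
$$f_t(q)=\tfrac12\langle q-u,H_t(q-u)\rangle .$$
The $H_t$ are i.i.d. positive semidefinite matrices with $\|H_t\|\le L$ and positive definite mean $H$. This includes linear regression with noiseless labels and independently sampled minibatches. The problem is *deterministic* if $H_t=H$.

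The box is $\mathcal F=\prod_i[-r_i,r_i]$, with $r_i>d_k\alpha_k^*$ for $i\in G_k$. Thus every latent vector that quantizes to $u$ lies in its interior. Since $u$ has zero loss, the regret is $R_T=\sum_{t\le T}f_t(q_t)$.

**Main Problem.** For which widths does the method converge? Consider one group with $u=\mathbf 1$, no momentum and a constant $D$. While all signs are correct, the scale obeys
$$\alpha_{t+1}-1=\Big(1-\frac{\eta_t}{d}\langle D\mathbf 1,H\mathbf 1\rangle\Big)(\alpha_t-1).$$
The inner product can be negative although $D$ and $H$ are positive definite. For example, there is a $5\times5$ matrix $H$ of condition number $9$ with $H\mathbf 1=(-1,1,1,1,1)$. With $D=\operatorname{Diag}(R,1,1,1,1)$, the scale moves away from its target once $R>4$.

This local calculation does not settle the question. The weights may later change sign and return, and the algorithm need not produce this $D$. Nevertheless, it predicts the correct threshold. Define
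$$\rho^*(\kappa)=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^4\qquad(\kappa>1).$$

**Theorem 1.** *Let $\kappa>1$. Fix any $\eta,\beta_1,\beta_2$ and any bounds of width $\rho>\rho^*(\kappa)$. There are a deterministic planted problem with five groups and $\operatorname{cond}(H)<\kappa$, and a nonempty open set of initial points, from which BAMSProd satisfies*
$$\liminf_{t\to\infty}f_t(q_t)>0 .$$
*In particular $R_T=\Theta(T)$. Wrong signs occur infinitely often, and neither the projection nor the clipping is ever active.*

All proofs are in the appendix. In the construction, the scales of two groups spiral away from their targets. Two small groups limit the growth of the spiral by flipping their signs. A fifth group starts with wrong signs and produces one large gradient, which the running maximum never forgets.

For the converse, call a positive diagonal $D$ *admissible* if there is a positive diagonal $\Gamma$, constant on each group, such that
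$$\langle x,\Gamma DHx\rangle>0\qquad\text{for all }x\ne0 .$$

**Theorem 2.** *Run (2) on a planted problem, with any $\eta$, $\beta_1$ and $w_1\in\mathcal F$. Suppose that $D_t$ converges almost surely to an admissible, possibly random, limit. Then almost surely*
$$\sum_{t\ge1}\|q_t-u\|<\infty .$$
*Hence $q_t\to u$, only finitely many iterates have a wrong sign, and $\sup_TR_T<\infty$. On a deterministic problem, $\|q_t-u\|=O(e^{-c\sqrt t})$ for some $c>0$.*

No rate of convergence of $D_t$ is required. Together, the two theorems answer our question.

**Theorem 3.** *Fix $\kappa>1$ and the parameters of BAMSProd. The following are equivalent.*

1. *On every planted problem with $\operatorname{cond}(H)<\kappa$, from every initial point, $R_T/T\to0$ almost surely.*
2. *On every such problem, from every initial point, $\sup_TR_T<\infty$ almost surely.*
3. *The width satisfies $\rho\le\rho^*(\kappa)$.*

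For instance, $\rho^*(9)=16$ and $\rho^*(100)\approx2.23$. For large $\kappa$ we have $\rho^*(\kappa)=1+8/\sqrt\kappa+O(1/\kappa)$. The choice $\rho=1$ of Liu et al. is therefore the only width that works for all planted problems.

## 4. Two Strategies for Removing the Threshold

Because of the factor $\Gamma$, admissibility depends only on ratios of step sizes within a group. This suggests centring the range constraint separately in each group.

> **Algorithm 1.** Group-relative range constraint of width $\rho\in[1,\infty)$
>
> For $t=1,2,\dots$
> 1. Compute $q_t$, $g_t$, $m_t$, $v_t$ and $\hat v_t$ as above.
> 2. Let $\bar v_{t,k}$ be the mean of $\hat v_t$ over $G_k$.
> 3. Set $\tilde v_{t,i}=\operatorname{clip}(\hat v_{t,i},\rho^{-1/2}\bar v_{t,k},\rho^{1/2}\bar v_{t,k})$ for $i\in G_k$.
> 4. Update $w_t$ by (2), with $D_t=\operatorname{Diag}(\tilde v_t)^{-1/2}$.

**Corollary 4.** *The conclusions of Theorem 2 hold for Algorithm 1 whenever $\operatorname{cond}(H)<\kappa$ and $\rho\le\rho^*(\kappa)$. For $\rho=1$ they hold on every planted problem.*

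Different groups may keep arbitrarily different step sizes. Block-wise second moments are an existing idea [20]. The corollary identifies a choice of blocks that is safe for binary models.

The second strategy keeps coordinate-wise steps and changes the scale. Hou et al. [21] derived the following *loss-aware* scale from a proximal Newton step:
$$\alpha_{t,k}=\frac{\sum_{i\in G_k}\sqrt{\tilde v_{t-1,i}}\,|w_{t,i}|}{\sum_{i\in G_k}\sqrt{\tilde v_{t-1,i}}}.\tag{3}$$
We take $\tilde v_0=c_l\mathbf 1$.

**Theorem 5.** *Run BAMSProd with constant bounds $0<c_l\le c_u<\infty$ and with (3) in place of $\alpha_k(w_t)$. On every planted problem whose box satisfies $r_i>\sqrt\rho\,d_k\alpha_k^*$ for $i\in G_k$, and from every initial point, $R_T/T\to0$ almost surely.*

Here no relation between the width and the condition number is needed.

## 5. Qualitative Analysis

The failure in Theorem 1 needs both quantization and adaptivity. With groups of size one, $Q$ is the identity, and Corollary 4 shows that full-precision AMSGrad solves the same problem. With $D_t=I$, Theorem 2 shows that binary SGD with momentum solves it too.

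The threshold is a worst-case statement. The counterexample is designed, and its planted scales and initial points depend on the hyperparameters. We make no empirical claim about how often it occurs. It uses five scaling factors, so for a model with a single scaling factor we have proved only that the threshold is sufficient. The constants in Theorem 2 are not explicit. Label noise, non-quadratic losses and tighter clipping of the latent weights are not covered.

## 6. Conclusion

With shared scaling factors, the running maximum of AMSGrad does not guarantee convergence, even when a binary model fits the data exactly. A range constraint restores the guarantee precisely up to the width $\rho^*(\kappa)$, where the worst-case regret changes from finite to linear. Matching the step sizes to the groups, or the scales to the step sizes, removes this restriction.

## Appendix A. Common Facts

By changing the signs of coordinates, we assume $u>0$. A wrong sign is then a negative one. Write $\Delta(w)=Q(w)-u$.

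**The potential.** Define
$$B(w)=\sum_k\frac{\|w_{G_k}\|_1^2}{2d_k}-\langle u,w\rangle+\frac{\|u\|^2}2=\sum_k\frac{d_k}2\big(\alpha_k(w)-\alpha_k^*\big)^2+\sum_iu_i\big(|w_i|-w_i\big).$$
The first form shows that $B$ is convex and that $\Delta(w)\in\partial B(w)$. The second shows that $B\ge0$, with zero set
$$W=\{w\ge0:\ \alpha_k(w)=\alpha_k^*\text{ for all }k\}\subset\operatorname{int}\mathcal F .$$

**Angles.** By the Kantorovich inequality, the largest angle between $x$ and $Hx$, for a positive definite $H$ of condition number $\kappa$, is
$$\theta(\kappa)=\arcsin\frac{\kappa-1}{\kappa+1}=\frac\pi2-2\arctan\kappa^{-1/2}.$$
The addition formula for the tangent gives
$$\theta(R)+\theta(\kappa)<\frac\pi2\iff(\sqrt R-1)(\sqrt\kappa-1)<2\iff R^2<\rho^*(\kappa),\tag{4}$$
and the same equivalences hold with equalities.

**Momentum.** With $b=\beta_1/(1-\beta_1)$,
$$g_t=m_t+b(m_t-m_{t-1}).\tag{5}$$

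## Appendix B. Proof of Theorem 1

We first find a seven-dimensional system that is trapped away from its equilibria. We then realize it by a pair $(D,H)$, and finally make the algorithm generate this $D$.

### B.1 A trapping region

Let $\omega=10^4$ and $0<\varepsilon\le10^{-3}$. Put
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad E^\top=\frac1{\sqrt2}\begin{pmatrix}1&-1&0&0\\0&0&1&-1\end{pmatrix}.$$
For $X=(e,a,x)\in\mathbb R^2\times\mathbb R\times\mathbb R^4$, let $P(X)=(e,a,p)$. Here $p=Q(\mathbf 1+x)-\mathbf 1$, with groups $\{1,2\}$ and $\{3,4\}$. Define
$$M_0=\begin{pmatrix}-\varepsilon^2(I+\omega J)&0&-2\varepsilon E^\top\\0&1&0\\ \varepsilon E&0&I\end{pmatrix}.$$
This matrix is invertible, since the Schur complement of its lower identity block is $\varepsilon^2(I-\omega J)$.

**Lemma 1.** *There are $\nu>0$ and a compact set $\mathcal T$, on which $e\ne0$ and whose interior contains a point $X^\circ=(e^\circ,0,0)$, with the following property. Suppose that $Y\in\mathcal T$, $0<h\le\nu$, and that $\|X-Y\|$, $\|M-M_0\|$ and $\|\xi\|$ are at most $\nu$. Then*
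$$Y-h\big(MP(X)+\xi\big)\in\mathcal T .$$
*If all four signs used in $P(X)$ are positive, this step increases the norm of the $e$-component by at least $\nu h$.*

*Proof.* Let $B$ be the potential of the two pairs, with target $\mathbf 1$, and take any $p\in\partial B(\mathbf 1+x)$. We have $B(\mathbf 1+Ey)=0$ for $\|y\|\le\sqrt2$. Convexity therefore gives
$$\langle p,x\rangle\ge\sqrt2\,\|E^\top p\|,\qquad \langle p,x\rangle\ge B(\mathbf 1+x)\ge\tfrac14\|x\|^2-\|x\|-1.\tag{6}$$

Put $s=e/(\varepsilon\omega)$. A dot denotes the derivative in the direction $-M_0(e,a,p)$, so
$$\dot s=\varepsilon^2(I+\omega J)s+\tfrac2\omega E^\top p,\qquad\dot a=-a,\qquad\dot x=-p-\varepsilon^2\omega Es .$$
Let $K=\omega(I+\omega J)^{-1}$, which has norm below one. Set $\tilde s=s+\frac2\omega E^\top x$ and $\tilde x=x+EKs$. Since $E^\top E=I$,
$$\dot{\tilde s}=\varepsilon^2(\omega J-I)s,\qquad\dot{\tilde x}=-p+\tfrac2\omega EKE^\top p .$$
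Define $\Phi=\|s\|-\frac2\omega\|\tilde x\|^2$ and
$$\mathcal T=\big\{|a|\le1,\ \ \|x\|\le6,\ \ \|\tilde s\|\le15,\ \ \Phi\ge\tfrac15\big\}.$$
On $\mathcal T$ we have $\frac15\le\|s\|\le16$ and $\|\tilde x\|\le22$. The point with $s=(1,0)$, $a=0$ and $x=0$ satisfies all four constraints strictly.

The direction points strictly inward at every active constraint:

- If $|a|=1$, then $a\dot a=-1$.
- If $\|x\|=6$, then (6) gives $\langle x,\dot x\rangle\le-2+96\varepsilon^2\omega<0$.
- If $\|\tilde s\|=15$, then $\|s\|>14$, and $\langle\tilde s,\dot{\tilde s}\rangle\le\varepsilon^2\|s\|(13-\|s\|)<0$.
- If $\Phi=\frac15$, then $\|s\|\le\frac15+968/\omega<0.3$. By (6),
$$\langle\tilde x,\dot{\tilde x}\rangle\le-\big(\sqrt2-0.3-44/\omega\big)\|E^\top p\|\le-\|E^\top p\|.$$
Hence $\dot\Phi\ge\varepsilon^2\|s\|-\frac2\omega\|E^\top p\|+\frac4\omega\|E^\top p\|>0$.

Suppose that no $\nu$ gives invariance, and take violating steps with $\nu\to0$. Along a subsequence, they violate the same constraint, their starting points converge to some $Y\in\mathcal T$, and their vectors $p$ converge to a subgradient at $Y$. That constraint is active at $Y$ and is smooth near $Y$. By the mean value theorem, the limiting direction does not point strictly inward. This is a contradiction.

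Finally, if the four signs are positive, then $E^\top p=0$. By convexity of the norm, $\|e\|$ increases by at least $h(\varepsilon^2\|e\|-O(\nu))$. This is at least $\nu h$ for small $\nu$. ∎

### B.2 The matrices

Choose a rational $R$ with $\rho^*(\kappa)<R^2<\rho$. By (4), there is $\kappa'\in(1,\kappa)$ with $\theta(R)+\theta(\kappa')=\pi/2$. Fix $\lambda\in(1,\kappa)$.

We use two *main* groups of equal size, one *trigger* group, and two pairs. The trigger group consists of a set $\mathcal N$ of $n$ coordinates and one further coordinate $i_0$. The main and trigger groups are called *large*.

Let $D$ equal $R/\lambda$ on a fraction $1/(R+1)$ of each main group, and $1/\lambda$ on all other coordinates. Let $S$ have the normalized indicators of the main groups as its two columns. Let $V$ have the four coordinate vectors of the pairs as its columns. Let $Z$ be the $d\times7$ matrix formed by $S$, the normalized indicator of the trigger group, and $V$, in this order.

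**Lemma 2.** *For small $\varepsilon$ and then large $n$, there is a symmetric $H$ with spectrum in $(1,\kappa)$ such that $Z^\top DHZ$ is invertible and*
$$\|Z^\top DHZ-M_0\|\le\nu/2,\qquad H\mathbf 1_{\mathcal N}=D^{-1}\mathbf 1 .$$

*Proof.* For a column $\sigma$ of $S$, the cosine of the angle between $\sigma$ and $D\sigma$ is $2\sqrt R/(R+1)$. The angle is therefore $\theta(R)$. Write $DS=c_1S+c_2S_\perp$, where $c_1,c_2>0$ and $[S,S_\perp]$ has orthonormal columns.

On each plane $\operatorname{span}(\sigma,D\sigma)$, choose a symmetric map with condition number $\kappa'$ and spectrum in $(1,\kappa)$ that turns $\sigma$ through $\theta(\kappa')$, away from $D\sigma$. Extend these maps by $\lambda I$ on the orthogonal complement, and call the result $H_*$. Then $\langle D\sigma,H_*\sigma\rangle=0$, so
$$Z^\top DH_*Z=\operatorname{Diag}(0,0,1,1,1,1,1).$$

Next put $F=S_\perp F_1S^\top+(SF_2+S_\perp F_3)V^\top$, where
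$$F_1=-\frac{\varepsilon^2}{c_2}(I+\omega J),\qquad F_2=\lambda\varepsilon E^\top,\qquad F_3=-\frac{(2+c_1\lambda)\varepsilon}{c_2}E^\top .$$
The only nonzero blocks of $Z^\top D(F+F^\top)Z$ are $c_2F_1$ in position $(e,e)$, $c_1F_2+c_2F_3$ in position $(e,x)$, and $F_2^\top/\lambda$ in position $(x,e)$. Hence
$$Z^\top D(H_*+F+F^\top)Z=M_0.$$
Fix $\varepsilon$ so small that the spectrum of $H_*+F+F^\top$ stays in $(1,\kappa)$. This choice does not depend on $n$.

Finally, let $\gamma_i=1/D_{ii}$ for $i\notin\mathcal N$, and $\gamma_i=0$ for $i\in\mathcal N$. Set
$$H=H_*+F+F^\top+\tfrac1n\big(\gamma\mathbf 1_{\mathcal N}^\top+\mathbf 1_{\mathcal N}\gamma^\top\big).$$
Then $H\mathbf 1_{\mathcal N}=\lambda\mathbf 1_{\mathcal N}+\gamma=D^{-1}\mathbf 1$. The last term of $H$ has norm $\|\gamma\|/\sqrt n$, and $\|\gamma\|$ does not depend on $n$. A large $n$ gives the remaining claims. ∎

### B.3 The trajectory

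We first run the method without clipping or projection. Multiplying $w_1$, $u$ and $\eta$ by a common positive factor multiplies the whole trajectory by that factor. We may therefore choose $\eta$ freely. Put
$$\Lambda=\big(1+\|DHZ(Z^\top DHZ)^{-1}\|\big)(1+\operatorname{diam}\mathcal T),$$
$$\delta_t=\frac{\eta_t(1-\beta_1)\beta_1^{t-1}}{\sqrt{1-\beta_2}},\qquad\bar\delta_t=\sum_{j\ge t}\delta_j,$$
with $0^0=1$. Fix $\eta$ so that $\delta_1>2\Lambda+2$.

Let $u$ equal $1$ on the pairs and $\bar\alpha$ on the large groups. We take $\bar\alpha$ large at the end. All $O(\cdot)$ constants below are independent of $\bar\alpha$ and $t$.

**The first step.** Define $w^\circ=u+Se^\circ$ outside the trigger group, and $w_i^\circ=\bar\delta_1-\delta_1/2$ on $\mathcal N$. Choose $w^\circ_{i_0}$ so that the trigger group has mean $\bar\alpha$. Then $Z^\top(w^\circ-u)=X^\circ$.

Fix $\delta\in(0,1)$ such that the ball of radius $2\delta$ about $X^\circ$ lies in $\mathcal T$. Let $w_1$ be any point at distance less than $\delta$ from $w^\circ-\bar\delta_1\mathbf 1$.

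For large $\bar\alpha$, the wrong signs in the large groups are exactly those in $\mathcal N$. Thus $\Delta(w_1)=-2\bar\alpha\mathbf 1_{\mathcal N}+O(1)$, and
$$g_1=-2\bar\alpha D^{-1}\mathbf 1+O(1).$$
All entries of $g_1$ are negative. Moreover, $\eta_t\operatorname{Diag}(v_1)^{-1/2}=h_t\hat D$, where
$$h_t=\frac{\eta_t}{2\bar\alpha\sqrt{1-\beta_2}},\qquad\hat D=D+O(1/\bar\alpha).$$
For large $\bar\alpha$, the matrix $M=Z^\top\hat DHZ$ is invertible and within $\nu$ of $M_0$.

**The induction.** Define $X_t=Z^\top(w_t-u)$ and $\bar w_t=w_t+\bar\delta_t\mathbf 1$. Set $\bar P_1=0$, and for $t\ge2$ let
$$\bar P_t=\beta_1\bar P_{t-1}+(1-\beta_1)P(X_t),\qquad Y_t=Z^\top(\bar w_t-u)-bh_tM\bar P_{t-1}.$$
Let $C_0$ bound $\|P\|$ within distance $1+\bar\delta_1\sqrt d$ of $\mathcal T$. We prove the following for all $t\ge2$:

- (a) $Y_t\in\mathcal T$.
- (b) All entries of $w_t$ in the large groups are positive.
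- (c) $\|P(X_t)\|\le C_0$ and $\hat v_t=v_1$.

Statement (b) implies $g_t=HZP(X_t)$. While $\hat v_t=v_1$, the part of $m_t$ that comes from $g_1$ moves $w_t$ by exactly $\delta_t\mathbf 1$. So if (b) and (c) hold at times $2,\dots,t$, then
$$\bar w_{t+1}=\bar w_t-h_t\hat DHZ\bar P_t.\tag{7}$$
For $t=1$ this says $\bar w_2=\bar w_1$. Hence $\|Y_2-X^\circ\|<\delta$, which gives (a) at time $2$.

Assume (a) up to time $t$, and (b) and (c) before time $t$. For large $\bar\alpha$ we have $\|bh_tM\bar P_{t-1}\|\le1$. Summing (7), and comparing the sum with its image under $Z^\top$, gives
$$\bar w_t-\bar w_1=\hat DHZM^{-1}Z^\top(\bar w_t-\bar w_1).$$
Therefore $\|\bar w_t-\bar w_1\|\le\Lambda$. On $\mathcal N$ we obtain $w_{t,i}\ge\delta_1/2-1-\Lambda>0$. The other entries of the large groups are at least $\bar\alpha-O(1)$. This proves (b).

Next, $\|X_t-Y_t\|\le1+\bar\delta_1\sqrt d$, so $\|P(X_t)\|\le C_0$ and $g_t=O(1)$. Every entry of $v_1$ has order $\bar\alpha^2$. Thus $g_t^2\le v_1$ and $v_t\le v_1$, which proves (c).

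Equation (7), together with identity (5) applied to $\bar P_t$, now gives
$$Y_{t+1}=Y_t-h_t\big(MP(X_t)+O(1/t)\big),\qquad X_t-Y_t=O(h_t+\bar\delta_t).$$
Choose $t_0$, independently of $\bar\alpha$, so that the terms $O(1/t)$ and $O(\bar\delta_t)$ are at most $\nu/2$ for $t\ge t_0$. Then take $\bar\alpha$ so large that $h_t$ and the term $O(h_t)$ are at most $\nu/2$, and that $Y$ moves by less than $\delta$ in total before time $t_0$. Statement (a) at time $t+1$ follows from the choice of $\delta$ if $t<t_0$, and from Lemma 1 otherwise. This completes the induction.

**Conclusion.** We have $X_t-Y_t\to0$, and $\|e\|$ is bounded below on $\mathcal T$. Since $\|q_t-u\|=\|P(X_t)\|$, it follows that $\liminf f_t(q_t)>0$.

If all signs were eventually correct, Lemma 1 and $\sum h_t=\infty$ would make $Y_t$ unbounded. Hence wrong signs occur infinitely often.

It remains to restore the projection and the clipping, after rescaling to the prescribed $\eta$. The trajectories are uniformly bounded, so a large enough box is never touched. Over all coordinates and all our initial points, the largest and smallest entries of $v_1$ have ratio $R^2+O(1/\bar\alpha)<\rho$. Multiplying $H$ by a positive constant does not change the unclipped trajectory. Choose this constant so that all these entries lie in $(c_l,c_u)$. The clipping is then never active. ∎

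## Appendix C. Proof of Theorem 2

We show first that $w_t$ approaches $W$. A local Lyapunov function then controls the sign errors that can occur near the boundary of $W$.

If $\Gamma$ is positive and constant on groups, then $Q(\Gamma^{1/2}w)=\Gamma^{1/2}Q(w)$. The substitution
$$(w,u,\mathcal F,H_t,D_t)\mapsto\big(\Gamma^{1/2}w,\ \Gamma^{1/2}u,\ \Gamma^{1/2}\mathcal F,\ \Gamma^{-1/2}H_t\Gamma^{-1/2},\ \Gamma D_t\big)$$
preserves (2) and the class of planted problems. It replaces $DH$ by $\Gamma^{-1/2}(\Gamma DH)\Gamma^{-1/2}$. In proving the next two lemmas, we may therefore assume that $M=DH$ satisfies $\langle x,Mx\rangle\ge\mu\|x\|^2$ for some $\mu>0$.

Write $\Delta_t=q_t-u$ and $\xi_t=(H_t-H)\Delta_t$. The $\xi_t$ are bounded martingale differences. On a window starting at $t$ with $\sum\eta_j\le1$, we have $\sum\eta_j^2\le\eta_t$. The maximal Azuma–Hoeffding inequality and the Borel–Cantelli lemma give, almost surely,
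$$\max\Big\{\Big\|\sum_{j=t}^T\eta_j\xi_j\Big\|:\ \sum_{j=t}^T\eta_j\le1\Big\}\to0\qquad(t\to\infty).\tag{8}$$

### C.1 Approaching the solution set

**Lemma 3.** *Consider one trajectory of (2) along which $D_t$ tends to an admissible $D$. Suppose that $g_t=H\Delta(w_t)+\xi_t+o(1)$, with bounded $\xi_t$ satisfying (8). Then all limit points of $(w_t)$ lie in $W$, and*
$$\frac1T\sum_{t\le T}\|\Delta(w_t)\|\to0.$$

*Proof.* Write $w_{t+1}=w_t-\eta_t(D_tm_t+n_t)$, where $n_t$ is bounded and lies in the normal cone $N_{\mathcal F}(w_{t+1})$. On the clock $\tau_t=\sum_{j<t}\eta_j$, interpolate $w_t$ linearly, and extend $\Delta(w_t)$ and $n_t$ as step functions.

Shift these functions by any sequence of times tending to infinity. Along a subsequence, the first converges locally uniformly to a Lipschitz curve $w:\mathbb R\to\mathcal F$. The other two converge weakly on bounded intervals, to functions $p$ and $n$. Passing to the limit in the integrated subgradient and normal cone inequalities gives $p\in\partial B(w)$ and $n\in N_{\mathcal F}(w)$ almost everywhere.

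By (5) and summation by parts, $\sum_{j=t}^T\eta_j(m_j-g_j)=O(\eta_t)$. Together with (8), this yields
$$\dot w=-Mp-n .$$

If $|w_i|=r_i$ with $i\in G_k$, then $\alpha_k(w)>\alpha_k^*$. So $p_i=\alpha_k(w)\operatorname{sign}(w_i)-\alpha_k^*$ has the sign of $w_i$. Hence $\langle p,n\rangle\ge0$. Also $B(w)\le\langle p,w-u\rangle$. The chain rule for convex functions gives, almost everywhere,
$$\frac{d}{d\tau}B(w)=\langle p,\dot w\rangle\le-\mu\|p\|^2\le-\frac{\mu B(w)^2}{(\operatorname{diam}\mathcal F)^2}.$$
A positive value of $B$ would force blow-up in finite backward time. Thus $B(w)\equiv0$, and $p=0$ almost everywhere. This proves the first claim.

Since every limit $p$ vanishes, $\sum\eta_j\Delta(w_j)$ tends to zero over windows of clock length one. Since $\alpha_k(w_j)\to\alpha_k^*$, the positive part of each entry of $\Delta(w_j)$ tends to zero. Hence $\sum\eta_j\|\Delta(w_j)\|$ also tends to zero over these windows. A window starting at $t$ has $O(\sqrt t)$ steps, whose sizes are asymptotically equal. The second claim follows. ∎

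### C.2 A local Lyapunov function

Put $\sigma_t=\|\Delta_t\|+\|m_{t-1}\|$. This quantity is uniformly bounded and is determined before $H_t$ is drawn.

**Lemma 4.** *Fix a non-random admissible $D$ and a set $\mathcal I$ of coordinates that contains no whole group. There exist constants $c,C,\nu,t_0>0$ and*

- *a vector $\psi\ge0$ supported on $\mathcal I$, and a continuous function $U$ with $U(w)=-\langle\psi,w\rangle$ on $W$;*
- *random variables $V_t=U(w_t)+O(\eta_t)$ with $V_t\le C\sigma_t$;*
- *martingale differences $\zeta_t$ with $|\zeta_t|\le C\sigma_t$, which vanish on deterministic problems,*

*such that*
$$V_{t+1}\le V_t-2c\,\eta_t\sigma_t+\eta_t\zeta_t\tag{9}$$
*whenever $t\ge t_0$, $\|D_t-D\|\le\nu$, the projection is inactive at step $t$, and all wrong signs of $w_t$ lie in $\mathcal I$.*

*Proof.* Let $S$ now have the columns $\mathbf 1_{G_k}/\sqrt{d_k}$ for all $k$. Put $e(w)=S^\top(w-u)$ and $A=S^\top MS$, so that $\langle e,Ae\rangle\ge\mu\|e\|^2$.

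For $i\in G_k$, let $z_{t,i}=2\alpha_k(w_t)$ if the sign of $w_{t,i}$ is wrong, and $z_{t,i}=0$ otherwise. At a wrong coordinate we have $|w_{t,i}|\le d_kz_{t,i}/2$ and $|\Delta_{t,i}|\ge z_{t,i}/2$. Therefore
$$\Delta_t=S\big(e(w_t)+O(\|z_t\|)\big)-z_t,\qquad\|z_t\|+\|e(w_t)\|\le C\|\Delta_t\|.\tag{10}$$

*A linear function that detects sign errors.* Let $M'=M-MSA^{-1}S^\top M$, so that $M'S=0$. Take $z\ne0$ supported on $\mathcal I$. Since $\mathcal I$ contains no whole group, $z$ is not in the range of $S$. Hence $z'=z-SA^{-1}S^\top Mz$ is nonzero. We have $M'z=Mz'$ and $S^\top Mz'=0$, so
$$\langle z,M'z\rangle=\langle z',Mz'\rangle>0 .$$
Apply the minimax theorem on the probability simplex of $\mathcal I$. It gives $\psi\ge0$, supported on $\mathcal I$, such that
$$\langle\psi,M'z\rangle\ge C_1\|z\|\quad\text{for all }z\ge0\text{ supported on }\mathcal I.\tag{11}$$
By scaling $\psi$, we can make $C_1$ as large as we wish. If $\mathcal I$ is empty, take $\psi=0$.

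Define
$$\ell(w)=\langle\psi,\,w-MSA^{-1}e(w)\rangle,\qquad U(w)=\|e(w)\|-\ell(w).$$
The function $U$ is Lipschitz and equals $-\langle\psi,w\rangle$ on $W$. By (10) and the bound on the wrong coordinates,
$$\langle\nabla\ell,M\Delta_t\rangle=-\langle\psi,M'z_t\rangle,\qquad U(w_t)\le C\|\Delta_t\|.\tag{12}$$

*One step.* Set $y_t=w_t-b\eta_tDm_{t-1}$. At a step satisfying the hypotheses, (5) gives
$$y_{t+1}=y_t-\eta_tDg_t+O\big((\nu+1/t)\eta_t\sigma_t\big).\tag{13}$$
Write $e_t=e(y_t)$, $k_t=S^\top Dg_t$ and $\phi_t=\|z_t\|+\eta_t\sigma_t$. By (10),
$$k_t=Ae_t+S^\top D\xi_t+O(\phi_t),\qquad\|k_t\|\le C\|\Delta_t\|,\qquad\|\Delta_t\|\le\|e_t\|+C\phi_t .$$
Let $\hat e_t=e_t/\|e_t\|$, or zero if $e_t=0$. Then
$$\|e_t-\eta_tk_t\|\le\|e_t\|-\eta_t\langle\hat e_t,k_t\rangle+\min\Big\{2\eta_t\|k_t\|,\ \frac{\eta_t^2\|k_t\|^2}{2\|e_t\|}\Big\}.$$
If $\|e_t\|\le\phi_t$, the first entry of the minimum is $O(\eta_t\phi_t)$. Otherwise the second is $O(\eta_t^2\sigma_t)$, which is also $O(\eta_t\phi_t)$. Thus, for a constant $C_1$ independent of $\psi$,
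$$\|e_t-\eta_tk_t\|\le\|e_t\|-\mu\eta_t\|\Delta_t\|+C_1\eta_t\phi_t-\eta_t\langle S\hat e_t,D\xi_t\rangle .$$

Use this $C_1$ in (11), and define $\zeta_t=\langle\nabla\ell-S\hat e_t,D\xi_t\rangle$ for every $t$. By (11) and (12), the increase of $\ell$ cancels the term $C_1\eta_t\|z_t\|$. With (13), we obtain
$$U(y_{t+1})\le U(y_t)-\mu\eta_t\|\Delta_t\|+\eta_t\zeta_t+C(\nu+\eta_t+1/t)\eta_t\sigma_t .$$

Finally, set $V_t=U(y_t)+\frac{\mu}{2L}\eta_t\|m_{t-1}\|$. We have
$$\eta_{t+1}\|m_t\|-\eta_t\|m_{t-1}\|\le\eta_t\big(L\|\Delta_t\|-(1-\beta_1)\|m_{t-1}\|\big).$$
The last two displays give (9) for small $\nu$ and large $t_0$. The bound $V_t\le C\sigma_t$ follows from (12). ∎

### C.3 Summability

**The noise.** Fix an instance of Lemma 4. Since $\sigma_t$ is bounded, Hoeffding's lemma gives $\lambda_0>0$ such that $e^{\lambda(\zeta_t-c\sigma_t)}$ has conditional mean at most one for $0\le\lambda\le\lambda_0$. Define
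$$\Xi_t=\sup_{T\ge t}\sum_{j=t}^{T-1}\eta_j(\zeta_j-c\sigma_j)\ge0 .$$
Take $\lambda=\lambda_0\eta_j/\eta_t$ at step $j$. The maximal inequality for nonnegative supermartingales gives
$$\Pr(\Xi_t\ge y\eta_t)\le e^{-\lambda_0y}\qquad(y>0).$$
Hence, almost surely,
$$\Xi_t\to0,\qquad\liminf_t\frac{\Xi_t}{\eta_t}<\infty,\qquad\sup_T\sum_{j\le T}(\zeta_j-c\sigma_j)<\infty.\tag{14}$$
These follow, respectively, from the Borel–Cantelli lemma, Fatou's lemma, and the maximal inequality with $\lambda=\lambda_0$.

For each admissible $D$, take the smallest $\nu$ over the finitely many sets $\mathcal I$. Countably many of the open balls with these centres and radii cover the admissible matrices. Almost surely, (8) holds and (14) holds for all the corresponding instances. Fix such a trajectory, and a ball that contains $\lim D_t$.

**The iterates stay near one limit point.** Among the limit points of $(w_t)$, choose $\bar w$ whose zero set $\mathcal I=\{i:\bar w_i=0\}$ is minimal under inclusion. By Lemma 3, $\bar w\in W$, so $\mathcal I$ contains no whole group. We use Lemma 4 with this $\mathcal I$ and the centre of the chosen ball.

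Take a closed ball $\mathcal O\subset\operatorname{int}\mathcal F$ about $\bar w$ on which all coordinates outside $\mathcal I$ are positive. The steps tend to zero, so (9) holds for every large $t$ with $w_t\in\mathcal O$.

Suppose that $w_t\notin\mathcal O$ infinitely often. Take $t_j\to\infty$ with $w_{t_j}\to\bar w$, and let $t_j'$ be the first exit time after $t_j$. Along a subsequence, $w_{t_j'}\to w'\in W\cap\partial\mathcal O$. By (9),
$$V_{t_j'}\le V_{t_j}-c\sum_{t_j\le t<t_j'}\eta_t\sigma_t+\Xi_{t_j}.$$
The sum is bounded away from zero, because $\|w_{t+1}-w_t\|=O(\eta_t\sigma_t)$. In the limit,
$$-\langle\psi,w'\rangle=U(w')<U(\bar w)=0 .$$
So $w_i'>0$ for some $i\in\mathcal I$. As $w'\in\mathcal O$, its zero set is a proper subset of $\mathcal I$. This contradicts minimality.

Thus (9) holds for all large $t$. It gives $V_T\le V_t+\Xi_t$ for $T\ge t$. Letting $w_T\to\bar w$ along a subsequence, we obtain
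$$V_t\ge-\Xi_t\qquad\text{for all large }t.\tag{15}$$

**Removing the step sizes.** Divide (9) by $\eta_t$. We have $V_t\le C\sigma_t$ and $0\le1/\eta_t-1/\eta_{t-1}\to0$. So for large $t$,
$$\frac{V_{t+1}}{\eta_t}\le\frac{V_t}{\eta_{t-1}}-\frac c2\sigma_t+(\zeta_t-c\sigma_t).$$
Summing, and using (15) and the last part of (14), gives
$$\frac c2\sum_{t\le T}\sigma_t\le O(1)+\frac{\Xi_{T+1}}{\eta_{T+1}} .$$
The right side has finite lower limit by (14). Hence $\sum_t\sigma_t<\infty$.

A wrong sign forces $\|\Delta_t\|\ge\min_k\alpha_k^*$, so only finitely many iterates have one. Also $R_T\le\frac L2\sum_t\|\Delta_t\|^2<\infty$.

On a deterministic problem, $\zeta_t=\Xi_t=0$. For large $t$, (9), (15) and $V_t\le C\sigma_t$ give
$$0\le V_{t+1}\le(1-2c\eta_t/C)V_t,\qquad 2c\eta_t\sigma_t\le V_t.$$
Since $\sum_{j\le t}\eta_j\ge\eta\sqrt t$, the stated rate follows. ∎

## Appendix D. The Remaining Proofs

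**Proof of Theorem 3.** Statement 2 implies statement 1, and statement 1 implies statement 3 by Theorem 1.

Assume statement 3. The sequence $\hat v_t$ is nondecreasing and bounded, and $0<c_l\le c_u<\infty$. So $D_t$ converges to a positive diagonal $D$ with $\operatorname{cond}(D)\le\sqrt\rho$. Since $\operatorname{cond}(H)<\kappa$, (4) gives
$$\theta(\operatorname{cond}D)+\theta(\operatorname{cond}H)<\pi/2.$$
The triangle inequality for angles yields $\langle Dx,Hx\rangle>0$ for all $x\ne0$. Thus $D$ is admissible with $\Gamma=I$, and Theorem 2 gives statement 2. ∎

**Proof of Corollary 4.** Each $\bar v_{t,k}$ increases to a finite limit $\bar v_k$, and $D_t$ converges to a positive diagonal $D$. On $G_k$, take $\Gamma=\sqrt{\bar v_k}$ if $\bar v_k>0$, and $\Gamma=1$ otherwise. All diagonal entries of $\Gamma D$ then lie in $[\rho^{-1/4},\rho^{1/4}]$. The preceding angle argument, applied to $\Gamma D$, shows that $D$ is admissible. For $\rho=1$ we have $\Gamma D=I$, which works for every $H$. ∎

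**Proof of Theorem 5.** For $i\in G_k$, let $\chi_{t,i}$ be $\sqrt{\tilde v_{t-1,i}}$ divided by the mean of $\sqrt{\tilde v_{t-1}}$ over $G_k$. By (3), $q_t=Q(\operatorname{Diag}(\chi_t)w_t)$. The $\xi_t$ are still bounded martingale differences, so (8) holds almost surely.

Fix a trajectory on which (8) holds. Since $\tilde v_t$ converges, $\chi_t$ tends to a vector $\chi$ with $\chi_i\ge\rho^{-1/2}$. The variables $w_t'=\operatorname{Diag}(\chi)w_t$ satisfy (2) on the box with radii $\chi_ir_i>d_k\alpha_k^*$. Their preconditioners $\operatorname{Diag}(\chi)D_t$ converge to a matrix that is constant on each group, and hence admissible.

Moreover, $q_t-Q(w_t')\to0$, so $g_t=H\Delta(w_t')+\xi_t+o(1)$. Lemma 3 gives $\frac1T\sum_{t\le T}\|q_t-u\|\to0$. The iterates are bounded, so $R_T/T\to0$. ∎
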